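# Acceptance Bandits: Seeing Only the Rejects Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit problem in which each round announces a *rejection region*, the chosen arm draws a sample from its own unknown distribution, and the learner is paid unless the sample is rejected. Under *censored* feedback, only rejected samples are revealed. Half-lines give the Threshold Bandit of Abernethy, Amin and Zhu; we allow any class of regions in any space. We show that censoring changes neither which classes are learnable nor, up to logarithms, how regret grows with the horizon $T$. With $K$ arms and regions chosen adaptively from a class of VC dimension $d$, a polynomial-time algorithm has regret $\tilde O(\sqrt{(d+K)KT})$. For $K=O(d)$ this matches a lower bound that holds even without censoring, and infinite VC dimension forces linear regret. If the regions are fixed in advance, the optimal regret $\tilde O(\sqrt{KT})$ is attainable with no restriction on them at all.

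## 1 Introduction

In a multi-armed bandit problem, the learner's decisions determine what data it gets. Often the environment has a say as well. A part is measured only if it fails inspection, and the inspection standard changes from one customer to the next. The resulting data are *censored*, by a rule that the learner does not control.

The classical theory of censoring concerns the real line (Kaplan and Meier, 1958; Turnbull, 1976), and its standard deviation bound assumes i.i.d. censoring levels (Bitouzé et al., 1999). Ganchev et al. (2010) brought these estimators to sequential allocation. Abernethy, Amin and Zhu (2016) introduced the Threshold Bandit, in which an arm succeeds when its sample reaches an announced threshold. They showed that the uncensored problem is about as easy as an ordinary bandit. For the censored problem they gave guarantees under decreasing and cyclic orders of the thresholds, and argued that other orders are much more costly.

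Later one-dimensional methods cut the line into intervals and estimate each from the rounds that covered it. Han, Zhou and Weissman (2020) do so for auctions, and Zhang, Wang and Luo (2026) treat pricing under adversarial inventory levels. Beyond the line much less is known. Work on truncated samples typically assumes a parametric family (Daskalakis et al., 2018). Cross-learning bounds (Balseiro et al., 2019) apply to general regions, but when information passes only from a region to its subsets, they grow with the number of distinct regions.

We ask what censoring costs for an *arbitrary* acceptance rule. In the *Acceptance Bandit*, round $t$ announces a region $R^t$, the learner picks an arm $i$, and the payoff is $1$ unless a sample $X\sim P_i$ falls in $R^t$. The sample is seen only in that event. Three examples follow.

1. **Supplier Selection with Scores:** A product has $p$ attributes, and each customer rejects it if a weighted score is too low. The regions are halfspaces, of VC dimension $p+1$.
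2. **Service-Level Agreements:** Each job sets limits on $p$ quantities, such as latency and cost, and a trace is stored only after a violation. The regions are complements of orthants, of VC dimension $p$.
3. **Screening by a Changing Filter:** Items from one of several sources pass through a classifier, and only flagged items are examined. If the classifier is retrained on those items, the regions depend on past samples.

Two difficulties separate this problem from the one-dimensional case.

1. The regions are not nested. A new region may be covered only by small pieces of a great many old ones.
2. The number of times a piece has been covered can depend on the samples found in it. This biases the estimate for each piece (Nie et al., 2018), and the biases of many pieces can add up.

We give three results. First, we prove a censored counterpart of the Vapnik–Chervonenkis theorem: the probabilities of $T$ adaptively chosen regions can be forecast with total error $\tilde O(\sqrt{dT})$. Second, we turn this into a bandit algorithm, RLCB, with regret $\tilde O(\sqrt{(d+K)KT})$. Together with our lower bounds, this shows that finite VC dimension characterizes learnability under both kinds of feedback. Third, for regions fixed in advance, an algorithm HLCB has regret $\tilde O(\sqrt{KT})$ whatever the regions are. Both algorithms access regions only through membership tests.

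Several ingredients are borrowed. Estimating a region piece by piece extends the interval splitting of Han et al. (2020). The offset $\gamma$ in our denominators is implicit exploration (Kocák et al., 2014; Neu, 2015). Our random marks are a form of approximate counting (Morris, 1978). Our union bound is in the spirit of sample compression (Littlestone and Warmuth, 1986) and of data-dependent partitions (Lugosi and Nobel, 1996). HLCB combines the independent layers of Auer (2002) with successive halving (Karnin et al., 2013).

## 2 A New Perspective on Censored Estimation

We begin with estimation. Let $P_1,\dots,P_K$ be distributions on a space $\mathcal X$, and let $\mathcal R$ be a class of subsets of VC dimension at most $d$, satisfying the usual measurability conditions. Throughout, $T\ge3$ and $1\le d,K\le T$. Superscripts $s,t$ index rounds, and $C$ denotes an absolute constant that may change from line to line.

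Fix a *rate* $q\in(0,1]$. In round $t$, a region $R^t\in\mathcal R$ and a set $A^t\subseteq[K]$ of *active* arms are chosen, with arbitrary dependence on the past. Then at most one arm $J^t\in A^t$ is sampled, each active arm having conditional probability exactly $q$. We put $J^t=0$ if none is sampled. If $J^t=i$, a fresh $X^t\sim P_i$ is drawn, and it is revealed if $X^t\in R^t$. We want to estimate $P_i(R^t)$ from the earlier rounds.

Say that round $s$ *visits* $(i,x)$ if $i\in A^s$ and $x\in R^s$, and let $N_i^t(x)$ count the visits before round $t$. It is natural to give an observed point $x$ the weight $1/(qN_i^t(x))$. However, this weight depends on all later regions, which are too numerous for a union bound. We therefore make the weights of order $1/(qn)$ depend on only about $T/n$ regions.

At the end of round $t$, draw an independent $U^t$ uniform on $[0,1]$. Call the round *$n$-marked* if $U^t\le1/n$. Let $b=\lceil\log_2T\rceil+1$, let $\mathcal N$ be the set of powers of two in $[1,T]$, and put

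$$H_{i,n}^t=\{x:\text{at least } b \text{ of the visits to }(i,x)\text{ before round } t\text{ are } n\text{-marked}\}.$$

These sets decrease in $n$, so the *slices*

$$S_{i,n}^t=R^t\cap\big(H_{i,n}^t\setminus H_{i,2n}^t\big),\qquad n\in\mathcal N,$$

are disjoint. On slice $n$ we use only the first $n$ visits to each point. The resulting count, and the mass it measures, are

$$Z_{i,n}^t=\#\{s<t:\ J^s=i,\ X^s\in R^s\cap S_{i,n}^t,\ N_i^s(X^s)<n\},\qquad \nu_{i,n}^t=\int_{S_{i,n}^t}\min\Big\{\frac{N_i^t}{n},1\Big\}\,dP_i. \tag{1}$$

For a parameter $\gamma\in[1,T]$, we define

$$\textbf{Sliced Estimator:}\qquad L_i^t=\sum_{n\in\mathcal N}\frac{Z_{i,n}^t}{qn+\gamma}. \tag{2}$$

The analysis rests on two observations. A point enters $H_{i,2n}$ after $b$ visits that are $2n$-marked. Hence, for every $i$, $n$ and $x$,

$$\#\{t:\ t\text{ is }2n\text{-marked},\ i\in A^t,\ x\in S_{i,n}^t\}\le b. \tag{3}$$

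Also, if $Y^t\ge0$ is determined before $U^t$ is drawn, then

$$\mathbb E\sum_tY^t=2n\,\mathbb E\sum_{t\ 2n\text{-marked}}Y^t. \tag{4}$$

**Lemma 1.** *For every arm $i$ and every $n\in\mathcal N$,*

$$\mathbb E\sum_{t:\,i\in A^t}P_i(S_{i,n}^t)\le2nb,\qquad \mathbb E\sum_{t:\,i\in A^t}\Big(P_i(R^t)-\sum_{n'\in\mathcal N}\nu_{i,n'}^t\Big)\le C\log T.$$

*Proof.* For the first bound, integrate (3) against $P_i$ and apply (4).

For the second, a point $x\in R^t$ has full weight in $\sum_{n'}\nu_{i,n'}^t$ unless one of the following holds:

- $x\notin H_{i,1}^t$;
- $x\in H_{i,n'}^t$ and $N_i^t(x)<n'$, for some power of two $n'\le2T$.

The second case includes the points beyond the last slice, because $2\max\mathcal N>T$.

Every round is $1$-marked, so the first case occurs on at most $b$ visits. The second case requires $b$ of the first $n'$ visits to be $n'$-marked. Whether a round is a visit is decided before its mark is drawn, so this has probability at most $\binom{n'}b(n')^{-b}\le1/b!\le1/T$. Sum over $t$ and $n'$, and integrate over $x$. $\square$

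Next we control the random error. Define

$$D_{i,n}^{t,+}=\frac{Z_{i,n}^t}{qn+\gamma}-\nu_{i,n}^t,\qquad D_{i,n}^{t,-}=\frac{qn\,\nu_{i,n}^t}{qn+2\gamma}-\frac{Z_{i,n}^t}{qn+\gamma}.$$

**Lemma 2.** *For every $n\in\mathcal N$ and either sign,*

$$\mathbb E\sum_t\sum_{i\in A^t}\big(D_{i,n}^{t,\pm}\big)_+\le\frac{C(d+K)T\log^2T}{\gamma}.$$

The proof is in the appendix, and its idea is as follows. All slices at level $n$ are determined by the roughly $T/n$ marked rounds, which take $\tilde O((d+K)T/n)$ bits to describe. That is too much to pay in the confidence interval of a single round. By (3), however, the slices of the $2n$-marked rounds are nearly disjoint, so one union bound controls their *total* error. Passing to all rounds through (4) multiplies the bound by $2n$, and the dependence on $n$ cancels.

**Theorem 1.** *The sliced estimator satisfies*

$$\mathbb E\sum_t\sum_{i\in A^t}\big(L_i^t-P_i(R^t)\big)_+\le\frac{C(d+K)T\log^3T}{\gamma}, \tag{5}$$

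$$\mathbb E\sum_t\sum_{i\in A^t}\big(P_i(R^t)-L_i^t\big)_+\le\frac{C(d+K)T\log^3T}{\gamma}+\frac{CK\gamma\log^2T}{q}. \tag{6}$$

*Proof.* The slices are disjoint subsets of $R^t$, so $\sum_n\nu_{i,n}^t\le P_i(R^t)$. Thus $L_i^t-P_i(R^t)\le\sum_nD_{i,n}^{t,+}$, and Lemma 2 gives (5). In the other direction,

$$P_i(R^t)-L_i^t\le\Big(P_i(R^t)-\sum_n\nu_{i,n}^t\Big)+\sum_n\frac{2\gamma}{qn}P_i(S_{i,n}^t)+\sum_nD_{i,n}^{t,-}.$$

The first two terms are nonnegative and are bounded by Lemma 1. The last is bounded by Lemma 2. $\square$

In particular, take $K=q=1$ and $\gamma=\sqrt{dT}$, with the arm always active. Then

$$\mathbb E\sum_t|L^t-P(R^t)|\le C\sqrt{dT}\log^3T.$$

Up to logarithms, this is the guarantee that the VC theorem gives an observer who sees every sample.

## 3 The Acceptance Bandits Model

An Acceptance Bandit consists of a class $\mathcal R$ and $K\ge2$ arms with unknown distributions $P_1,\dots,P_K$. In round $t$, an adversary announces $R^t\in\mathcal R$ and the learner chooses an arm $I^t$. A fresh sample $X^t\sim P_{I^t}$ is drawn, and the reward is $\mathbb I[X^t\notin R^t]$. There are two kinds of feedback.

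1. **Uncensored Feedback:** The learner always sees $X^t$.
2. **Censored Feedback:** The learner sees $X^t$ if $X^t\in R^t$, and otherwise learns only that it was accepted.

The benchmark plays the best arm for each region:

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(P_{I^t}(R^t)-\min_iP_i(R^t)\Big).$$

An *oblivious* adversary fixes all regions in advance, unknown to the learner. An *adaptive* adversary may use the whole past, including hidden samples and the learner's earlier random choices. Both know the distributions and the algorithm. The Threshold Bandit is the case $R^t=(-\infty,c^t)$.

Some information beyond the reward is necessary. Let $\mathcal X=\{0,1\}^T$ and $R^t=\{x:x_t=1\}$, with independent coordinates and an independently chosen best arm for each coordinate. Past rewards then say nothing about the current round, so a learner who sees only rewards has linear regret.

## 4 RLCB: Rate-Ladder Lower Confidence Bound Algorithm

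Theorem 1 does not justify playing the arm with the lowest estimate. It bounds errors only on rounds where an arm is active, so an overestimated arm that is never sampled could stay overestimated.

The remedy comes from the fact that (5) *does not depend on $q$*. An estimator that samples at a very low rate is as reliable a lower bound as one that samples at a high rate, although it is less tight. We therefore keep a separate copy of the estimator for each rate in

$$\mathcal Q=\{2^{-j}:0\le j\le\lceil\log_2(KT)\rceil\},$$

and raise an arm's rate only while that arm still looks best. Let $q_0=\min\mathcal Q$, and write $L_{i,q}^t$ for the estimate (2) of copy $q$. It depends only on $R^t$ and earlier rounds.

---

**Algorithm 1** RLCB, round $t$

1. **Observe** $R^t$. For every arm $i$, set $q_i\leftarrow q_0$ and activate $(i,q_0)$. Set $w\leftarrow Kq_0$.
2. Let $i\leftarrow\arg\min_{i'}L_{i',q_{i'}}^t$.
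3. **If** $w+2q_i\le1$, set $q_i\leftarrow2q_i$, activate $(i,q_i)$, set $w\leftarrow w+q_i$, and return to step 2.
4. Select at most one active pair, giving $(i',q)$ probability $q$. Play $i'$ and pass the feedback to copy $q$ only.
5. **If** no pair is selected, play $i$ and discard the feedback.

---

Each copy $q$ follows the protocol of Section 2, with $A^t$ the set of arms $i$ for which $(i,q)$ is active. A round takes time polynomial in $T$, given membership tests. The class $\mathcal R$ enters only through the choice of $\gamma$.

**Theorem 2.** *Set $\gamma=\sqrt{(d+K)T/K}$. With censored feedback and any adaptive adversary,*

$$\mathbb E[\mathrm{Regret}_T(\mathrm{RLCB})]\le C\sqrt{(d+K)KT}\,\log^4T.$$

*Proof.* Fix a round and drop its superscript. Let $p_i=P_i(R)$, let $i^*$ minimize $p_i$, and let

$$O=\sum_{(i,q)\text{ active}}(L_{i,q}-p_i)_+.$$

Step 1 allocates probability $Kq_0\le1/T$. Every other portion of probability, including the remainder used in step 5, is allocated just after some active pair $(i,q)$ attains the minimum in step 2. That portion goes to arm $i$ and has size at most $2q$. Each pair is responsible for at most one portion.

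At that moment $L_{i,q}\le L_{i^*,q_{i^*}}\le p_{i^*}+O$, so

$$p_i-p_{i^*}\le(p_i-L_{i,q})_++O.$$

The portions sum to at most one. The conditional expected regret of the round is therefore at most

$$\frac1T+O+\sum_{(i,q)\text{ active}}2q\,(p_i-L_{i,q})_+.$$

Sum over rounds and apply Theorem 1 to each of the $O(\log T)$ copies. The factor $q$ cancels the $1/q$ in (6), giving

$$\mathbb E[\mathrm{Regret}_T]\le1+\frac{C(d+K)T\log^4T}{\gamma}+CK\gamma\log^3T.$$

The chosen $\gamma$ lies in $[1,T]$ and yields the claim. $\square$

### 4.1 Censored vs. Uncensored Feedback

With uncensored feedback, using the VC inequality in the DKWUCB algorithm of Abernethy et al. (2016) gives regret $\tilde O(\sqrt{dKT})$. The next theorem, proved in the appendix, shows that this cannot be improved in general.

**Theorem 3.** *The following hold against adaptive adversaries, even with uncensored feedback.*

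*(a) If $d\ge C\log T$, there is a class of VC dimension at most $d$ on which every algorithm has worst-case expected regret at least $\min\{T/16,\sqrt{dKT}/40\}$.*

*(b) On every class of infinite VC dimension, every algorithm has worst-case expected regret at least $T/8$.*

Call a class *nontrivial* if it contains a set other than $\emptyset$ and $\mathcal X$. Repeating that set gives an ordinary bandit, with minimax regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). This covers the range $d<C\log T$ up to logarithms. So Theorem 2 is optimal up to logarithms whenever $K=O(d)$, and we obtain a dichotomy for every class.

**Corollary 1.** *Fix $K\ge2$ and a nontrivial class $\mathcal R$. Against adaptive adversaries, the minimax regret is $\tilde\Theta(\sqrt T)$ if $\mathcal R$ has finite VC dimension and $\Theta(T)$ otherwise. This holds for both censored and uncensored feedback.*

## 5 HLCB: Halving based Lower Confidence Bound Algorithm

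We now consider oblivious adversaries. Here the only source of selection bias is the learner itself. We remove it by splitting the data into *layers*, so that the arms played in a layer depend only on samples from earlier layers.

Let $h=\lceil\log_2(KT)\rceil+1$. The layers are the pairs $\ell=(r,j)\in[h]^2$ in lexicographic order, and we call $r$ the *stage*. Put $\rho_r=2^{r-h-1}/h$, so that $\sum_rh\rho_r<1$. Let $\mathcal T_{\ell,i}^t$ be the set of rounds before $t$ in which layer $\ell$ played arm $i$. In this section, $N_{\ell,i}^t(x)$ is the number of $s\in\mathcal T_{\ell,i}^t$ with $x\in R^s$, and

$$L_{\ell,i}^t=\sum_{s\in\mathcal T_{\ell,i}^t}\frac{\mathbb I[X^s\in R^s\cap R^t]}{N_{\ell,i}^t(X^s)+\gamma},\qquad B_{\ell,i}^t=\int_{R^t}\frac{2\gamma}{N_{\ell,i}^t+2\gamma}\,dP_i.$$

We write $L_\ell^t$ and $B_\ell^t$ for the corresponding vectors in $\mathbb R^K$. The bias term $B_\ell^t$ is used only in the analysis.

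---

**Algorithm 2** HLCB, round $t$

1. **Observe** $R^t$. Let $v_0$ be the uniform distribution on $[K]$.
2. **For** $r=1,\dots,h$:
   - Set $u_{r,1}\leftarrow(1-1/T)v_{r-1}+v_0/T$.
   - For $j=1,\dots,h$, let $u_{r,j+1}$ minimize $\langle u,L_{r,j}^t\rangle$ over distributions $u\le2u_{r,j}$.
   - Set $v_r\leftarrow u_{r,j+1}$ for the $j$ that minimizes $\langle u_{r,j+1},L_{r,j}^t\rangle$.
3. Select at most one layer, giving $(r,j)$ probability $\rho_r$. Play $I^t\sim u_{r,j}$ and pass the feedback to that layer only.
4. **If** no layer is selected, play $I^t\sim v_h$ and discard the feedback.

---

Each inner step doubles the better half of the probability mass and drops the other half. Ties are broken by index.

**Lemma 3.** *Let $\xi^t\ge0$ be the smallest number such that, for all $\ell$ and $i$,*

$$P_i(R^t)-B_{\ell,i}^t-\xi^t\le L_{\ell,i}^t\le P_i(R^t)+\xi^t.$$

*Against an oblivious adversary, $\mathbb E\,\xi^t\le C\log T/\gamma$.*

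The proof is in the appendix.

**Theorem 4.** *Set $\gamma=\sqrt{T/K}$. With censored feedback and any measurable regions $R^1,\dots,R^T$ fixed in advance,*

$$\mathbb E[\mathrm{Regret}_T(\mathrm{HLCB})]\le C\sqrt{KT}\,\log^4T.$$

*Proof.* Fix a round and drop its superscript. Let $p_i=P_i(R)$ and $g_i=p_i-p_{i^*}$, where $i^*$ minimizes $p_i$. Put

$$e_{r,j}=\langle u_{r,j},B_{r,j}\rangle+\xi,\qquad E_r=\sum_{j=1}^he_{r,j},\qquad E_0=1.$$

Since $u_{r,j+1}\le2u_{r,j}$,

$$\langle u_{r,j+1},p\rangle\le\langle u_{r,j+1},L_{r,j}\rangle+2e_{r,j}. \tag{7}$$

We first bound the gap of the output of a stage. We have $u_{r,1}(i^*)\ge1/(KT)$, so this probability cannot double $h$ times. At a step $j$ where it does not double, optimality of $u_{r,j+1}$ forces every arm in its support to have an estimate of at most $L_{r,j,i^*}\le p_{i^*}+\xi$. The choice of $v_r$ and (7) now give

$$\langle v_r,g\rangle\le3E_r.$$

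Next we bound the gaps within a stage. The distribution $u_{r,j}$ is itself feasible at step $j$, so $\langle u_{r,j+1},L_{r,j}\rangle\le\langle u_{r,j},p\rangle+\xi$. By (7), that step increases the expected gap by at most $3e_{r,j}$. Hence

$$\langle u_{r,j},g\rangle\le1/T+3E_{r-1}+3E_r\qquad\text{for all }j.$$

We have $\rho_{r+1}=2\rho_r$, $h\rho_1\le1/T$ and $h\rho_h=1/2$. The conditional expected regret of the round is therefore at most

$$\frac4T+9\sum_{r=1}^hh\rho_rE_r\le\frac4T+9h\xi+9h\sum_{r,j}\rho_r\langle u_{r,j},B_{r,j}\rangle. \tag{8}$$

For a fixed layer $\ell=(r,j)$, the expected sum over rounds of $\rho_r\langle u_{r,j},B_\ell\rangle$ equals the expected sum of $B_{\ell,I^t}^t$ over the rounds given to $\ell$. Each such round increments $N_{\ell,I^t}$ on $R^t$. The latter sum is thus at most

$$K\sum_{N=0}^{T-1}\frac{2\gamma}{N+2\gamma}\le2K\gamma\log(T+1).$$

Summing (8) over rounds and using Lemma 3 bounds the regret by $4+CT\log^2T/\gamma+CK\gamma\log^4T$. $\square$

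For thresholds, neither Theorem 2 nor Theorem 4 depends on their order or on their number $m$. Theorem 3 of Abernethy et al. (2016) treats increasing thresholds as $m$ independent bandits, and would imply linear regret for $m=T/2$ with constant gaps. It therefore cannot hold as stated for large $m$. The stages are not independent, because a sample that fails a low threshold also fails every higher one.

Two questions remain open. For adaptive adversaries and $K\gg d$, our upper and lower bounds differ by a factor of about $\sqrt{K/d}$, which comes from recording the active arms of each marked round. We also do not know the optimal logarithmic factors.

## A Omitted Proofs

We use two published facts, valid for any distribution $P$.

**(F1)** (Haussler, 1995.) For $\eta\in(0,1)$, a class of VC dimension at most $d$ has a subclass of size at most $e(d+1)(2e/\eta)^d$ that contains, for each member $R$, a set $R'$ with $P(R\triangle R')\le\eta$.

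**(F2)** (The relative VC inequality; see Boucheron et al., 2005, Theorem 5.1.) Draw $M$ i.i.d. points from $P$. With probability at least $1-\delta$, every set $F$ in a class with growth function $\Pi$ contains at most $2MP(F)+4\log(4\Pi(2M)/\delta)$ of them.

*Proof of Lemma 2.* Fix $n$.

**Step 1: a finite cover.** Let $\bar P=K^{-1}\sum_iP_i$ and $M=KT^2$. Apply (F1) to $\bar P$ with $\eta=1/M$. This gives a subclass $\mathcal R'$ with $\log|\mathcal R'|\le Cd\log T$, and a map $R\mapsto R'$.

We may generate the samples from an i.i.d. stream of pairs $(I,X)$, with $I$ uniform on $[K]$ and $X\sim P_I$. When arm $i$ is sampled, we advance to the next pair with $I=i$. This uses at most $KT$ pairs in expectation, so it uses more than $M$ with probability at most $1/T$.

The first $M$ values in the stream are i.i.d. from $\bar P$. By Sauer's lemma, symmetric differences of members of $\mathcal R$ satisfy $\Pi(2M)\le(2M+1)^{2d}$. So (F2) shows that, with probability at least $1-2/T$,

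$$\#\{s:J^s\ne0,\ X^s\in R\triangle R'\}\le Cd\log T\qquad\text{for all }R\in\mathcal R. \tag{9}$$

**Step 2: scripts.** A *script* $\sigma$ of length $j$ lists $j$ distinct rounds. For each it specifies a region, a flag, a set of active arms, and a subset of the active arms that are *selected*. Only flagged rounds may have selected arms.

Read the listed rounds as the $n$-marked ones and the flagged rounds as the $2n$-marked ones. The definitions of Section 2 then give a slice $S_i^t(\sigma)$ for each selected pair $(t,i)$, depending on $\sigma$ alone. As in (3), each point lies in at most $b$ selected slices of any one arm.

Let $Z(\sigma)$ and $\nu(\sigma)$ be the sums, over selected pairs, of the quantities in (1) with $S_i^t(\sigma)$ in place of $S_{i,n}^t$. The variables $J^s,X^s,R^s,N_i^s$ in (1) remain those of the actual process. Put

$$D^+(\sigma)=\frac{Z(\sigma)}{qn+\gamma}-\nu(\sigma),\qquad D^-(\sigma)=\frac{qn\,\nu(\sigma)}{qn+2\gamma}-\frac{Z(\sigma)}{qn+\gamma}.$$

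**Step 3: one script.** Fix $\sigma$, and let $w^s\in[0,b]$ be the contribution of round $s$ to $Z(\sigma)$. Let $\mathbb E_s$ denote expectation given the past, $R^s$ and $A^s$. Then

$$\sum_s\mathbb E_sw^s=\sum_{(t,i)\text{ selected}}\ \sum_{s<t:\,i\in A^s}q\,P_i\big(S_i^t(\sigma)\cap R^s\cap\{N_i^s<n\}\big)=qn\,\nu(\sigma).$$

For every real $\theta$, convexity gives $e^{\theta w^s/b}\le1+(e^\theta-1)w^s/b$. Conditioning successively on the rounds, we get

$$\mathbb E\exp\Big(\frac{\theta Z(\sigma)-(e^\theta-1)qn\,\nu(\sigma)}b\Big)\le1.$$

Take $\theta=\pm\lambda$ with $\lambda=\gamma/(qn+\gamma)$. We have

$$e^\lambda-1\le\frac\lambda{1-\lambda}=\frac\gamma{qn},\qquad 1-e^{-\lambda}\ge\frac\lambda{1+\lambda}=\frac\gamma{qn+2\gamma}. \tag{10}$$

It follows that $\mathbb E\exp(\gamma D^\pm(\sigma)/b)\le1$.

**Step 4: all scripts.** At most $V^j$ scripts of length $j$ have all their regions in $\mathcal R'$, where $V=2\cdot4^KT|\mathcal R'|$. By Markov's inequality and a union bound, with probability at least $1-2/T$ all such scripts with $j\ge1$ satisfy

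$$D^\pm(\sigma)\le\frac b\gamma\big(j\log(2V)+\log T\big). \tag{11}$$

Suppose that (9) and (11) hold, and let $\sigma$ be any script of length $j$ with regions in $\mathcal R$. Form $\sigma'$ by replacing each region $R$ with $R'$, and let $W$ be the union of the $j$ symmetric differences. Outside $W$ the slices of the two scripts agree. Both scripts have overlap at most $b$, so

$$|Z(\sigma)-Z(\sigma')|\le Cbjd\log T,\qquad|\nu(\sigma)-\nu(\sigma')|\le b\sum_iP_i(W)\le\frac{bKj}M\le\frac{bj}\gamma.$$

Thus, with probability at least $1-4/T$, every script satisfies

$$D^\pm(\sigma)\le Cbj(d+K)\log T/\gamma. \tag{12}$$

The empty script satisfies this trivially. On every outcome we also have $Z(\sigma)\le bT$ and $\nu(\sigma)\le bK$, and hence $D^\pm(\sigma)\le bKT/\gamma$.

**Step 5: the realized script.** Fix a sign. Let $\sigma$ list the actual $n$-marked rounds with their actual regions and active arms. Flag the $2n$-marked rounds, and in those rounds select the active arms with $D_{i,n}^{t,\pm}>0$. Then

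$$D^\pm(\sigma)=\sum_{t\ 2n\text{-marked}}\ \sum_{i\in A^t}\big(D_{i,n}^{t,\pm}\big)_+.$$

The expected length of $\sigma$ is $T/n\ge1$. By (12),

$$\mathbb E\,D^\pm(\sigma)\le\frac{Cb(d+K)T\log T}{n\gamma}+\frac{4bK}\gamma\le\frac{C(d+K)T\log^2T}{n\gamma}.$$

Each $D_{i,n}^{t,\pm}$ is determined before $U^t$ is drawn, so (4) completes the proof. $\square$

*Proof of Theorem 3.* In both parts the instance is random, and averaging gives a fixed bad instance.

**(a)** Let $\mathcal X$ be a Boolean cube whose coordinates form $T$ blocks of size $D=\lfloor2^d/T\rfloor$. The regions are the sets $\{x:x_c=1\}$. There are at most $2^d$ of them, so the VC dimension is at most $d$.

Put $\varepsilon=\min\{1/4,\sqrt{dK/T}/10\}$, and give each coordinate $c$ an independent uniform *owner* $o(c)\in[K]$. Under $P_i$ the coordinates are independent, with mean $1/2-\varepsilon$ if $o(c)=i$ and $1/2$ otherwise.

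Draw each arm's successive samples in advance. Let $M^t(i,n,k)$ count the coordinates in block $t$ that are owned by $i$ and have exactly $k$ ones among the first $n$ samples of arm $i$. Write $\beta_\varepsilon(n,k)$ for the $\mathrm{Bin}(n,1/2-\varepsilon)$ probability of $k$.

In round $t$, let $n_i$ be the number of earlier plays of arm $i$, and let $\mathcal E=\{i:n_i\le2T/K\}$. Then $|\mathcal E|>K/2$, so $|\mathcal E|\ge2$. The adversary draws $i$ uniformly from $\mathcal E$ and then $k\sim\mathrm{Bin}(n_i,1/2)$. It announces a uniformly random coordinate $c$ among those counted by $M^t(i,n_i,k)$, or the first coordinate of block $t$ if there are none. The learner loses $\varepsilon$ unless it plays $o(c)$.

Call $(n,k)$ *typical* if $0\le k\le n\le2T/K$ and $|k-n/2|\le2\sqrt n$. By Chebyshev's inequality, the adversary's pair is atypical with probability at most $1/16$. For typical pairs with $n\ge1$,

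$$n\,\mathrm{KL}\big(k/n\,\|\,1/2-\varepsilon\big)\le\tfrac{16}3\,n\,(2/\sqrt n+\varepsilon)^2\le43+0.22d.$$

Hence $\beta_\varepsilon(n,k)\ge e^{-43-0.22d}/(T+1)$, which also holds for $n=0$.

The variable $M^t(i,n,k)$ is binomial with mean $D\beta_\varepsilon(n,k)/K$, and this mean exceeds $1600T^3$ when $d\ge C\log T$. There are at most $4T^3$ triples $(i,n,k)$. By Chebyshev's inequality again, with probability at least $15/16$,

$$M^t(i,n,k)\ge\frac{4D\beta_\varepsilon(n,k)}{5K}\qquad\text{for all }i\text{ and all typical }(n,k).$$

Let $k_{i,c}$ be the number of ones observed so far in coordinate $c$ of arm $i$. Let $\pi(i\mid c)$ be the probability, given the observed history, that the learner plays $i$ if $c$ is announced. The probability that it plays the owner is at most

$$\frac18+\sum_{c\in\text{block }t}\ \sum_{i=1}^K\mathbb E\left[\mathbb I[o(c)=i]\cdot\frac12\cdot\frac{5K\,\beta_0(n_i,k_{i,c})}{4D\,\beta_\varepsilon(n_i,k_{i,c})}\cdot\pi(i\mid c)\right].$$

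Let $Q_c$ be the law of the history when coordinate $c$ has mean $1/2$ under every arm. The adversary's earlier choices do not consult the owners in block $t$. So $\beta_0(n_i,k_{i,c})/\beta_\varepsilon(n_i,k_{i,c})$ is the density of $Q_c$ with respect to the law of the history given $o(c)=i$. Since $\Pr(o(c)=i)=1/K$, the display equals

$$\frac18+\frac5{8D}\sum_c\sum_i\mathbb E_{Q_c}\pi(i\mid c)=\frac34.$$

The expected regret is therefore at least $\varepsilon T/4$.

**(b)** Take a shattered set consisting of two points $y,y'$ and a set $Y_0$ of $4T\cdot2^T$ further points. For $t=1,\dots,T$, let $Y_t$ be a uniformly random half of $Y_{t-1}$. Arm $1$ is uniform on $Y_T$, and all other arms are uniform on $\{y,y'\}$. Every announced region will contain $y$ but not $y'$, so the other arms are rejected with probability $1/2$.

In round $t$, let $\Sigma$ be the set of earlier samples from arm $1$. The adversary tosses a fair coin.

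- On heads, $R^t\cap Y_0=Y_t\setminus\Sigma$, so $P_1(R^t)\ge3/4$.
- On tails, $R^t\cap Y_0$ is a uniformly random subset of $Y_{t-1}\setminus Y_t$ of size $|Y_t|-|\Sigma|$, so $P_1(R^t)=0$.

Each such trace is realized by a fixed member of $\mathcal R$.

Given the observed history and $Y_0,\dots,Y_{t-1}$, the set $Y_t$ is uniform among the halves of $Y_{t-1}$ that contain $\Sigma$. For either outcome of the coin, $R^t\cap Y_0$ is therefore a uniformly random subset of $Y_{t-1}\setminus\Sigma$ of size $|Y_t|-|\Sigma|$. The learner has no information about the coin, so any arm has expected regret at least $1/8$ in this round. $\square$

*Proof of Lemma 3.* Generate in advance the learner's random numbers and an independent sample for every round and arm. Fix a layer $\ell$. Condition on those random numbers and on the samples in the rounds given to earlier layers.

The regions are fixed, and each layer's distribution over arms uses only estimates from earlier layers. By induction on the layers, the sets $\mathcal T_{\ell,i}^t$ are now determined. The samples in those rounds remain independent with law $P_i$.

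Fix $t$ and $i$, and write $N=N_{\ell,i}^t$ and $\lambda(x)=\gamma/(N(x)+\gamma)$. By independence and $1+z\le e^z$,

$$\mathbb E\exp(\pm\gamma L_{\ell,i}^t)\le\exp\Big(\int_{R^t}N\,(e^{\pm\lambda}-1)\,dP_i\Big).$$

As in (10), $N(e^\lambda-1)\le\gamma$ and $N(1-e^{-\lambda})\ge\gamma N/(N+2\gamma)$. Hence both

$$\exp\big(\gamma(L_{\ell,i}^t-P_i(R^t))\big)\qquad\text{and}\qquad\exp\big(\gamma(P_i(R^t)-B_{\ell,i}^t-L_{\ell,i}^t)\big)$$

have expectation at most one. Summing over $\ell$ and $i$ gives $\mathbb E\,e^{\gamma\xi^t}\le1+2Kh^2$, and Jensen's inequality proves the lemma. $\square$
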